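\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\dl}{\mathrm{d}_{\lambda}}

\title{A Short Proof of the Error Bound\\for Hyper-Gradient Push}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the error bound of Terashita and Hara for Hyper-Gradient Push, an estimator of hyper-gradients over time-varying directed networks.
The original proof (i) expands the error into nested sums of random matrix products and (ii) applies the matrix Azuma inequality.
We avoid both steps by following a single vector, the current estimate plus the exact contribution of the residual.
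This vector starts at the true hyper-gradient, and its increments are bounded by a geometric sequence.
The triangle inequality then gives the bound for every realization of the samples, with the same communication term and a smaller sampling term.
We also make explicit a step-size condition that the original proof uses, and show that the bound is false if it is omitted.
\end{abstract}

\section{Introduction}
\subsection{Background}
In federated learning, a hyper-gradient measures how the quality of the jointly trained model responds to the hyper-parameters of each client.
Terashita and Hara~\cite{TH} introduced Hyper-Gradient Push (HGP) to estimate it without a server, over links that are directed and change with time.
Their main theorem bounds the error of HGP by three terms, due to sampling, inexact averaging, and truncation.

Their proof is the only one we know of.
Its length has two sources, described below and in Table~\ref{tab:proofs}.

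\medskip\noindent\textbf{Expansion into matrix products}\:
The estimate and the true hyper-gradient are both written as series of matrix products, which are compared factor by factor.
This leaves a tail and four further sums to bound, two of them double sums.

\medskip\noindent\textbf{Matrix concentration}\:
The sums that contain sampling noise are reordered into a matrix martingale.
Its variance parameter is then estimated in order to apply the matrix Azuma inequality.

\begin{table}[t]
\caption{The two proofs of the error bound for HGP.}
\label{tab:proofs}
\centering\small
\begin{tabular}{lcc}
\toprule
 & Terashita and Hara~\cite{TH} & \textbf{This paper}\\
\midrule
Error decomposition & Five sums of matrix products & \textbf{One telescoping sum}\\
Concentration inequality & Matrix Azuma & \textbf{None}\\
Convergence rate of Push-Sum & Quoted from~\cite{NO} & \textbf{Proved}\\
The bound holds & With probability $1-\epsilon$ & \textbf{Always}\\
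\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
We show that neither step is needed.
HGP maintains an estimate $v$ and a residual $u$.
If $K$ is the Jacobian of the trained model with respect to the hyper-parameters, an exact iteration leaves $v+Ku$ unchanged.
It therefore suffices to bound the change caused by one inexact iteration and to add up these changes.

The paper contains the following results:
\begin{itemize}
\item We prove the bound of~\cite[Theorem~1]{TH} from a one-step identity and one geometric series (Theorem~\ref{thm:main}).
The proof uses only calculus and matrix norms. It cites no lemma of~\cite{TH} and no convergence theorem for Push-Sum.
\item The resulting bound is stronger. It has no failure probability and no logarithmic factor, and it does not require independent samples.
\item We identify a step-size condition that is used in the proof of~\cite{TH} but is missing from the printed statement (Assumption~\ref{ass:step}).
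We assume it too. Section~\ref{sec:example} shows that the statement fails without it.
\end{itemize}

\noindent\textbf{Notation}\:
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $[y_i]_{i=1}^n$ for the vector with blocks $y_1,\dots,y_n$.
Total and partial derivatives are written $\mathrm{d}$ and $\partial$.
As in~\cite{TH}, the derivative of a map $\mathbb{R}^a\to\mathbb{R}^b$ is an $a\times b$ matrix.

\section{Preliminaries}
We recall the setting of~\cite{TH}.
Section~\ref{sec:network} describes the network, Section~\ref{sec:fl} the learning problem, and Section~\ref{sec:hgp} the estimator.

\subsection{Network Model and Push-Sum}\label{sec:network}
At each time $s$, the $n$ clients communicate along a directed graph that contains all self-loops.

\begin{assumption}\label{ass:connect}
There is an integer $B\ge1$ such that, for each $t\ge0$, the edges that occur during the window $\{tB,\dots,(t+1)B-1\}$ form a strongly connected graph.
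\end{assumption}

Let $\mathcal{N}_j^{\mathrm{out}}(s)$ be the set of clients to which $j$ sends at time $s$.
Put $P_{ij}(s)=1/|\mathcal{N}_j^{\mathrm{out}}(s)|$ if $i\in\mathcal{N}_j^{\mathrm{out}}(s)$, and $P_{ij}(s)=0$ otherwise.
Given $y=[y_i]_{i=1}^n$, \textbf{Push-Sum}~\cite{KDG,BBTTV} starts from $z_i=y_i$ and $\omega_i=1$, performs the update
\begin{equation}\label{eq:pushsum}
z_i\leftarrow\sum_jP_{ij}(s)\,z_j,\qquad
\omega_i\leftarrow\sum_jP_{ij}(s)\,\omega_j
\end{equation}
at $S$ consecutive times $s$, and returns $[z_i/\omega_i]_{i=1}^n$.
The output is linear in $y$.
It approximates $\Theta y$, where $\Theta$ replaces every block by the mean $\bar y=\frac1n\sum_jy_j$.
The matrix $\Theta$ is an orthogonal projection.

\subsection{Learning Problem and Hyper-Gradient}\label{sec:fl}
Client $k$ has a parameter $x_k\in\mathbb{R}^{d_x}$, a hyper-parameter $\lambda_k\in\mathbb{R}^{d_\lambda}$, and random data $\xi_k$.
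We collect these into $x$, $\lambda$, and $\xi$, and define the inner and outer costs by
\[
\hat g(x,\lambda;\xi)=\sum_kg_k(x_k,\lambda_k;\xi_k),\qquad
g=\mathbb{E}_\xi[\hat g],\qquad
f(x,\lambda)=\sum_kf_k(x_k,\lambda_k).
\]
As usual in implicit differentiation, $f$ is differentiable, and $g$ and $\hat g$ are twice continuously differentiable in $(x,\lambda)$.

\begin{assumption}\label{ass:convex}
Each $g_k$ is a strongly convex function of $x_k$.
\end{assumption}

Let $x(\lambda)$ minimize $g(\cdot,\lambda)$ subject to $x_1=\dots=x_n$.
The \textbf{hyper-gradient} $\dl f$ is the derivative of $\lambda\mapsto f(x(\lambda),\lambda)$.
We fix $\lambda$, evaluate all derivatives at $(x(\lambda),\lambda)$, and write
\[
H=\partial_x^2g,\qquad J=\partial_{x\lambda}^2g,\qquad
\hat H(\xi)=\partial_x^2\hat g,\qquad \hat J(\xi)=\partial_{x\lambda}^2\hat g .
\]
These matrices are block diagonal, and $J$ and $\hat J$ have size $nd_\lambda\times nd_x$.
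Let $\alpha>0$ and $\beta$ satisfy $\hat H(\xi)\succeq\alpha I$ and $\|\hat J(\xi)\|\le\beta$ for all $\xi$.
The constants of~\cite{TH}, which are the extreme singular values over all $\lambda$ and $\xi$, are one such choice.

\subsection{Hyper-Gradient Push}\label{sec:hgp}
Given a step size $\eta>0$, HGP starts from $v^{(0)}=\partial_\lambda f$ and $u^{(0)}=\partial_xf$.
For $m=1,\dots,M$ it computes
\begin{equation}\label{eq:hgp}
v^{(m)}=v^{(m-1)}-\eta J_m\Theta_mu^{(m-1)},\qquad
u^{(m)}=(I-\eta H_m)\Theta_mu^{(m-1)},
\end{equation}
and it returns $v^{(M)}$.
Here $H_m$ and $J_m$ are the values of $\hat H$ and $\hat J$ at the samples drawn in iteration $m$, and $\Theta_m$ is the matrix of the $m$-th run of Push-Sum.
Since the network changes, $\Theta_m$ may depend on $m$.

\begin{assumption}\label{ass:oracle}
We have $\mathbb{E}\hat H=H$ and $\mathbb{E}\hat J=J$.
Moreover, $\|\hat H(\xi)-H\|\le\kappa_x$ and $\|\hat J(\xi)-J\|\le\kappa_\lambda$ for all $\xi$.
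\end{assumption}

\section{Bounding the Error by a Conserved Quantity}
We first recall the bound to be proved and explain why it should not need concentration.
We then give the identity on which our proof rests, and finally state the theorem.
The proofs are in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\subsection{Main Challenge}
For constants $\tau\in(0,1)$ and $\delta>0$, put
\[
\gamma=\frac{8\sqrt n}{\delta}\tau^S,\qquad
\mu=\sqrt{\kappa_\lambda^2+\kappa_x^2\frac{\beta^2}{\alpha^2}} .
\]
Theorem~1 of~\cite{TH} asserts that $\tau$ and $\delta$ can be chosen so that the conditions
\begin{equation}\label{eq:conditions}
0<\eta\alpha<1,\qquad
S\ge\log\Big(\frac{\delta}{16\sqrt n}\,\frac{\eta\alpha}{1-\eta\alpha}\Big)\Big/\log\tau
\end{equation}
imply, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:original}
\frac{\|v^{(M)}-\dl f\|}{\|\partial_xf\|}
\le\frac{4\mu}{\alpha}(1+\gamma)\sqrt{2\log\frac{n(d_x+d_\lambda)}{\epsilon}}
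+\frac{2\beta}{\eta\alpha^2}\gamma+\exp(-O(M)).
\end{equation}
The last term decays exponentially in $M$.
This is the version in the appendix of~\cite{TH}. The version in its main text is slightly weaker, with $2n$ in place of $n$ in the logarithm.

The difficulty is that an error made in $u^{(m)}$ affects every later iteration.
Suppose, however, that we could charge its whole effect to iteration $m$.
We would expect a sampling error of order $\eta\mu$ per iteration, over the roughly $1/(\eta\alpha)$ iterations that $u^{(m)}$ takes to decay.
The total is of order $\mu/\alpha$ even if nothing cancels, and \eqref{eq:original} asks for no more.
The next lemma does this accounting.

\subsection{Conserved Quantity and Its Drift}
Let $K=\dl x(\lambda)$, and define
\[
w^{(m)}=v^{(m)}+Ku^{(m)},\qquad
R=K(I-\eta H)-\eta J,\qquad
R_m=K(I-\eta H_m)-\eta J_m .
\]

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{ass:convex}, the derivative $K$ exists and $K=R\Theta$.
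Moreover, $w^{(0)}=\dl f$ and
\begin{equation}\label{eq:drift}
w^{(m)}-w^{(m-1)}
=\underbrace{(R_m-R)\Theta u^{(m-1)}}_{\text{sampling}}
+\underbrace{R_m(\Theta_m-\Theta)u^{(m-1)}}_{\text{communication}} .
\end{equation}
\end{lemma}

\begin{remark}
With exact derivatives and exact averaging, $w^{(m)}=\dl f$ for all $m$.
Thus $Ku^{(m)}$ is the part of the hyper-gradient that has not yet been added to $v^{(m)}$.
The matrix $K$ appears only in the analysis.
\end{remark}

\subsection{Deterministic Error Bound}
The proof in~\cite{TH} bounds the norm of each factor $I-\eta H_m$ by $1-\eta\alpha$, for instance when it estimates the terms (A2) and (A4).
This does not follow from $\eta\alpha<1$, so we list it as a hypothesis.

\begin{assumption}\label{ass:step}
$\|I-\eta\hat H(\xi)\|\le1-\eta\alpha$ for all $\xi$.
\end{assumption}

Equivalently, $\eta\le2/(\alpha+L)$ with $L=\sup_\xi\|\hat H(\xi)\|$, which is the familiar step-size range for gradient descent.

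\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:connect}--\ref{ass:step} hold.
There are $\tau\in(0,1)$ and $\delta>0$, depending only on $n$ and $B$, such that \eqref{eq:conditions} implies
\begin{equation}\label{eq:main}
\|v^{(M)}-\dl f\|\le
\left(\frac{2\sqrt2\,\mu}{\alpha}+\frac{2\beta}{\eta\alpha^2}\gamma
+\frac{\beta}{\alpha}\Big(1-\frac{\eta\alpha}{2}\Big)^M\right)\|\partial_xf\|
\end{equation}
for every $M\ge0$ and every realization of the samples.
In particular, \eqref{eq:original} holds for every $\epsilon\in(0,1)$.
\end{theorem}

\begin{remark}
The network enters the proof only through the inequality $\|\Theta_m-\Theta\|\le\gamma$.
Any pair $(\tau,\delta)$ with this property can be used in \eqref{eq:main}.
The constants in~\cite{TH} are chosen by the same property, so nothing is lost on networks that mix quickly.
\end{remark}

\section{Related Work}
We compare our argument with earlier work under three headings: errors of hyper-gradient estimators, conserved quantities, and Push-Sum.

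\medskip\noindent\textbf{Errors of hyper-gradient estimators}\:
HGP and the bound \eqref{eq:original} are due to Terashita and Hara~\cite{TH}.
We keep their observation that \eqref{eq:conditions} makes the residual contract by the factor $1-\eta\alpha/2$.
For a single client, Grazzi et al.~\cite{GFPS} analyze the deterministic fixed-point method through a one-step recursion for the error in the Jacobian.
Our use of a fixed-point equation for $K$, and the resulting bound on $\|K\|$, are as in their work.
Mean-square bounds for stochastic estimators appear in~\cite{GPS}.
Later papers modify the estimator to reduce its variance~\cite{TH25} or skewness~\cite{BPKR}, or treat time-varying directed networks by a first-order penalty method~\cite{MWYZ}.
They concern algorithms other than HGP.

\medskip\noindent\textbf{Conserved quantities}\:
An invariant of the form ``estimate plus exact solution operator applied to the residual'' is the standard tool for local push algorithms for PageRank~\cite{ACL,BV}, and we borrow it from there.
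Summing one-step errors transported by the exact solution is also classical in numerical analysis, where it is called Lady Windermere's fan~\cite{HNW}.
Our contribution is to apply these ideas to HGP and to observe that they give \eqref{eq:original} without concentration.

\medskip\noindent\textbf{Push-Sum}\:
Geometric convergence under Assumption~\ref{ass:connect} was proved by Nedi\'c and Olshevsky~\cite{NO}, and we claim no new rate.
Our proof of Lemma~\ref{lem:pushsum} applies Doeblin's minorization argument to the ratios $z_i/\omega_i$.
The row-stochastic dynamics of these ratios, and the role of the weights $\omega_i/n$, are described by Lin and Liu~\cite{LL}.

\section{Example: Failure without the Step-Size Condition}\label{sec:example}
We show that Assumptions~\ref{ass:connect}--\ref{ass:oracle} and \eqref{eq:conditions} alone do not imply \eqref{eq:original}.

\medskip\noindent\textbf{Setting}\:
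Take $n=d_x=d_\lambda=1$, $\eta=1$, $f=x$, and $\hat g=\frac12\xi x^2-\lambda x$.
Let $\xi=4$ with probability $1/5$ and $\xi=0.1$ otherwise, and draw the samples independently.
Assumptions~\ref{ass:connect}--\ref{ass:oracle} hold with $\alpha=0.1$ and $\beta=1$.
Given any $\tau$ and $\delta$, fix an $S$ that satisfies \eqref{eq:conditions}.
Note that $1-\eta H=0.12$, so the noiseless iteration is a contraction.

\medskip\noindent\textbf{Result}\:
By \eqref{eq:hgp}, $v^{(M+1)}-v^{(M)}=u^{(M)}=\prod_{m=1}^M(1-H_m)$, where the $H_m$ are independent copies of $\xi$.
Since $\mathbb{E}\log|1-\xi|=\frac15\log(3\cdot0.9^4)>0$, the law of large numbers gives $|u^{(M)}|\to\infty$ almost surely.
If \eqref{eq:original} held with $\epsilon=1/4$, applying it to $M$ and $M+1$ would bound $|u^{(M)}|$ by a fixed constant with probability at least $1/2$ for all large $M$.
This is a contradiction.

\section{Conclusion}
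The error bound for HGP follows from the fact that exact iterations conserve $v+Ku$.
An inexact iteration changes this vector by at most a fixed multiple of the norm of the residual, and the residual decays geometrically.
Adding up the changes proves the bound of Terashita and Hara in a stronger, deterministic form.

\appendix

\section*{Limitation}
Like the theorem it reproves, Theorem~\ref{thm:main} concerns strongly convex inner costs and the exact inner solution $x(\lambda)$.
The explicit $\tau$ in Lemma~\ref{lem:pushsum} covers all networks that satisfy Assumption~\ref{ass:connect}, and it is very close to $1$ when $nB$ is large.

\section{Proof of Lemma~\ref{lem:drift}}\label{app:lemma}
The common block of $x(\lambda)$ is the unique critical point of the strongly convex function $z\mapsto g([z]_{i=1}^n,\lambda)$.
By the implicit function theorem it is differentiable in $\lambda$, so $K$ exists.
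The blocks of $x(\lambda)$ are equal and the clients' gradients sum to zero, that is,
\[
\Theta x(\lambda)=x(\lambda),\qquad \Theta\,\partial_xg(x(\lambda),\lambda)=0 .
\]
Differentiating in $\lambda$ and using $\Theta^\top=\Theta$ gives $K\Theta=K$ and $(KH+J)\Theta=0$.
Hence $R\Theta=K$.

The chain rule gives $\dl f=\partial_\lambda f+K\partial_xf=w^{(0)}$.
Finally, \eqref{eq:hgp} and $K=R\Theta$ give
\[
w^{(m)}=v^{(m-1)}+R_m\Theta_mu^{(m-1)},\qquad
w^{(m-1)}=v^{(m-1)}+R\Theta u^{(m-1)} .
\]
Their difference is \eqref{eq:drift}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
\subsection{Preliminary}
Put $T=nB$, $p=\min\{n^{-T},1/2\}$, $\tau=(1-p)^{1/T}$, and $\delta=4$, so that $\gamma=2\sqrt n\,\tau^S$.

\begin{lemma}\label{lem:pushsum}
Under Assumption~\ref{ass:connect}, run Push-Sum on $y$ for $S$ steps, starting at any time.
Each output block is a convex combination of $y_1,\dots,y_n$ and lies within distance $2\tau^S\|y\|$ of $\bar y$.
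Consequently, $\|\Theta_m-\Theta\|\le\gamma$ for all $m$.
\end{lemma}

\begin{proof}
The columns of $P(s)$ sum to one, so \eqref{eq:pushsum} preserves $\sum_jz_j$ and $\sum_j\omega_j$.
The self-loops keep every $\omega_j$ positive.
Thus, with $e_j=z_j/\omega_j-\bar y$, we have at all times
\[
\sum_j\omega_j=n,\qquad \sum_j\omega_je_j=0 .
\]
Let $\Phi$ be the product of the matrices $P(s)$ over a stretch of consecutive steps.
Use unprimed letters for values at its start and primes for values at its end. Then
\[
e_i'=\sum_jW_{ij}e_j,\qquad\text{where}\quad
W_{ij}=\frac{\Phi_{ij}\omega_j}{\omega_i'}\ge0,\quad \sum_jW_{ij}=1 .
\]
This proves the claim on convex combinations and shows that $\max_i\|e_i\|$ never increases.

A stretch of $T$ steps contains at least $n-1$ of the windows in Assumption~\ref{ass:connect}.
The set of clients reached from a given $j$ never shrinks, and it grows in each window until it contains everyone.
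Since the nonzero entries of $P(s)$ are at least $1/n$, we get $\Phi_{ij}\ge p$, and hence $W_{ij}\ge p\omega_j/n$, for all $i,j$.
Using $\sum_j\omega_je_j=0$, we can write
\[
e_i'=\sum_j\Big(W_{ij}-\frac{p\omega_j}{n}\Big)e_j ,
\]
with nonnegative coefficients that sum to $1-p$.
So every $T$ steps multiply $\max_i\|e_i\|$ by at most $1-p$.
Initially $\max_i\|e_i\|\le\|y-\Theta y\|\le\|y\|$, and $(1-p)^{\lfloor S/T\rfloor}\le2\tau^S$.
This gives the distance bound, and summing squares over the $n$ blocks gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Bounding the drift}\:
Taking expectations in the bounds on $\hat H$ and $\hat J$ gives $\|I-\eta H\|\le1-\eta\alpha$ and $\|J\|\le\beta$.
Therefore $\|K\|=\|R\Theta\|\le(1-\eta\alpha)\|K\|+\eta\beta$, that is, $\|K\|\le\beta/\alpha$.
It follows that
\begin{equation}\label{eq:norms}
\|R_m\|\le(1-\eta\alpha)\frac\beta\alpha+\eta\beta=\frac\beta\alpha,\qquad
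\|R_m-R\|\le\eta\Big(\frac\beta\alpha\kappa_x+\kappa_\lambda\Big)\le\sqrt2\,\eta\mu .
\end{equation}
By Lemma~\ref{lem:drift}, $v^{(M)}-\dl f=w^{(M)}-w^{(0)}-Ku^{(M)}$.
Summing \eqref{eq:drift} over $m$ and using \eqref{eq:norms} and Lemma~\ref{lem:pushsum}, we obtain
\begin{equation}\label{eq:residual}
\|v^{(M)}-\dl f\|\le
\Big(\sqrt2\,\eta\mu+\frac\beta\alpha\gamma\Big)\sum_{m=0}^{M-1}\|u^{(m)}\|
+\frac\beta\alpha\|u^{(M)}\| .
\end{equation}

\medskip\noindent\textbf{Bounding the residual}\:
The condition on $S$ in \eqref{eq:conditions} says that $(1-\eta\alpha)\gamma\le\eta\alpha/2$. Hence
\[
\|(I-\eta H_m)\Theta_m\|\le(1-\eta\alpha)(1+\gamma)\le1-\frac{\eta\alpha}{2},
\]
and \eqref{eq:hgp} gives
\begin{equation}\label{eq:decay}
\|u^{(m)}\|\le\Big(1-\frac{\eta\alpha}{2}\Big)^m\|\partial_xf\| .
\end{equation}
The sum in \eqref{eq:residual} is thus at most $2\|\partial_xf\|/(\eta\alpha)$, which proves \eqref{eq:main}.

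Finally, $n(d_x+d_\lambda)/\epsilon\ge2$ and $2\log2>1$, so the first term of \eqref{eq:original} is at least $4\mu/\alpha\ge2\sqrt2\,\mu/\alpha$.
Thus \eqref{eq:main} implies \eqref{eq:original}. \qed

\section{Extensions of Theorem~\ref{thm:main}}
The same identity has two further consequences. Neither is used above.

\subsection{Use of Any Number of Push-Sum Steps}
The lower bound on $S$ was needed only for \eqref{eq:decay}.
It can be removed by measuring the residual block by block.

\begin{corollary}
Under Assumptions~\ref{ass:connect}--\ref{ass:step} and $\eta\alpha<1$, with the constants of Lemma~\ref{lem:pushsum}, we have for all $S$ and $M$
\[
\|v^{(M)}-\dl f\|\le(1+\gamma)
\left(\frac{\sqrt2\,\mu}{\alpha}+\frac{\beta}{\eta\alpha^2}\gamma
+\frac\beta\alpha(1-\eta\alpha)^M\right)\|\partial_xf\| .
\]
\end{corollary}

\begin{proof}
The mean of the blocks of $u^{(0)}$ has norm at most $\|u^{(0)}\|/\sqrt n$.
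By Lemma~\ref{lem:pushsum}, each block of $\Theta_1u^{(0)}$ then has norm at most $(1+\gamma)\|u^{(0)}\|/\sqrt n$.
Later runs of Push-Sum form convex combinations, so they do not increase the largest block norm.
Each block-diagonal factor $I-\eta H_m$ multiplies it by at most $1-\eta\alpha$.
Hence $\|u^{(m)}\|\le(1+\gamma)(1-\eta\alpha)^m\|\partial_xf\|$ for all $m\ge0$, and we insert this into \eqref{eq:residual}.
\end{proof}

\subsection{Use of Independent Samples}
When the samples are independent, concentration gives a sampling term that vanishes as $\eta\to0$.
We use the following inequality of Pinelis~\cite[Theorem~3.5]{Pinelis}.
If $D_1,\dots,D_M$ are martingale differences in a Euclidean space, $\|D_m\|\le c_m$ for constants $c_m$, and $\sum_mc_m^2\le b^2$ with $b>0$, then
$\mathbb{P}(\|\sum_mD_m\|\ge r)\le2\exp(-r^2/(2b^2))$ for all $r\ge0$.

\begin{corollary}
In Theorem~\ref{thm:main}, fix the graph sequence, and suppose that the samples have the law of $\xi$ and are independent across iterations.
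For each $M$, with probability at least $1-\epsilon$, the term $2\sqrt2\,\mu/\alpha$ in \eqref{eq:main} can be replaced by
\[
\frac{2\mu}{\alpha}\sqrt{2\eta\alpha\log\frac2\epsilon}\, .
\]
\end{corollary}

\begin{proof}
Since $\mathbb{E}R_m=R$ and $u^{(m-1)}$ depends only on earlier samples, the sampling terms $D_m=(R_m-R)\Theta u^{(m-1)}$ in \eqref{eq:drift} are martingale differences.
By \eqref{eq:norms} and \eqref{eq:decay}, we may take $c_m=\sqrt2\,\eta\mu(1-\eta\alpha/2)^{m-1}\|\partial_xf\|$ and $b^2=4\eta\mu^2\|\partial_xf\|^2/\alpha$.
If $b=0$, all $D_m$ vanish. Otherwise, apply the inequality with $r=b\sqrt{2\log(2/\epsilon)}$.
The remaining terms are bounded as before.
\end{proof}

\end{document}
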